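\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Representative Sets for Kernel SVM Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate extreme points support vector machine (AESVM) of \citet{Nandan}
trains a kernel SVM on a weighted subset of the data. Its guarantee for the
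trained classifier needs an extra hypothesis, and the size of the subset is not
bounded. We determine how accurately a weighted subset of $M$ vectors can
reproduce the SVM objective. For every dataset in $[0,1)^D$, $D\ge2$, and a
Mat\'ern kernel of any smoothness $\nu>0$, there is such a subset whose error,
uniformly over classifiers of bounded norm and arbitrary bias, is at most
$M^{-\alpha}$ up to logarithmic factors, where
\[
\alpha=\frac12+\frac1D\min\Big\{\nu,\ \frac32-\frac{D-1}{2\nu+D-1}\Big\}.
\]
A matching lower bound shows that this exponent is optimal for all $\nu$ and $D$.
For the Gaussian kernel the optimal exponent is $\frac12+\frac3{2D}$. Both AESVM
error bounds follow at these rates with no hypothesis on the solution. The
exponents are strictly larger than the worst-case exponents of approximate
extreme points and of independent sampling. For the Gaussian kernel, refitting
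the bias gives excess objective $O(M^{-1-1/D+\eta})$ for every $\eta>0$.
\end{abstract}

\section{Introduction}

The cost of training a support vector machine (SVM) with a non-linear kernel
grows quickly with the number of training vectors. One remedy is to train on a
small weighted subset, and it is then important to know how large that subset
has to be.

Let $x_1,\dots,x_N\in\R^D$ have labels $y_i\in\{-1,1\}$, with both classes
non-empty. Let $\phi$ be the feature map of a kernel into a Hilbert space
$\mathbb H$. Write $f_\w(x)=\langle\w,\phi(x)\rangle$ and $t_+=\max\{0,t\}$. The
SVM minimizes
\begin{equation}\label{eq:F1}
F_1(\w,b)=\frac12\|\w\|^2+\frac CN\sum_{i=1}^N\big(1-y_i(f_\w(x_i)+b)\big)_+
\end{equation}
over $\w\in\mathbb H$ and $b\in\R$. The AESVM of \citet{Nandan} minimizes
\begin{equation}\label{eq:F2}
F_2(\w,b)=\frac12\|\w\|^2+\frac CN\sum_{x_t\in\mathbf X^*}\beta_t
\big(1-y_t(f_\w(x_t)+b)\big)_+ ,
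\end{equation}
where the \emph{representative set} $\mathbf X^*$ consists of at most $M$
training vectors with weights $\beta_t$. Let $(\w_1^*,b_1^*)$ and
$(\w_2^*,b_2^*)$ be minimizers of \eqref{eq:F1} and \eqref{eq:F2}.

Nandan et al.\ choose $\mathbf X^*$ so that each $\phi(x_i)$ is within
$\sqrt\epsilon$ of a convex combination of selected vectors of its class. Their
Theorems 1 and 2 lead to the two main bounds of that paper, Corollaries 3 and 4:
\begin{equation}\label{eq:old}
F_1(\w_1^*,b_1^*)-F_2(\w_2^*,b_2^*)\le C^{3/2}\sqrt\epsilon,\qquad
F_1(\w_2^*,b_2^*)-F_1(\w_1^*,b_1^*)\le2C^{3/2}\sqrt\epsilon .
\end{equation}
The first bound is one-sided. The second assumes that the dual solution of AESVM
lifts to a feasible dual point of an auxiliary problem. Neither relates
$\epsilon$ to $M$.

\emph{We keep the problem \eqref{eq:F2} and choose the representative set so
that its error is optimal, up to logarithmic factors, for its size.} Let the
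data lie in $[0,1)^D$ with $D\ge2$. For a smoothness parameter $\nu>0$, put
\begin{equation}\label{eq:alpha}
d=D-1,\qquad \kappa=\frac d{2\nu+d},\qquad
\gamma=\min\Big\{\nu,\frac32-\kappa\Big\},\qquad \alpha=\frac12+\frac\gamma D .
\end{equation}
With $\tO$ hiding logarithmic factors, Section \ref{sec:analysis} shows the
following.
\begin{itemize}
\item For a Mat\'ern kernel of smoothness $\nu$, every dataset has a
representative set with $|F_1(\w,b)-F_2(\w,b)|\le C\|\w\|\,\tO(M^{-\alpha})$ for
all $\w$, $b$ and $C$.
\item Both bounds in \eqref{eq:old} hold with $\tO(M^{-\alpha})$ in place of
$\sqrt\epsilon$. The first becomes two-sided and the second unconditional.
\item The exponent in the uniform bound cannot be improved by any weighted
subset. For the Gaussian kernel the optimal exponent is $\frac12+\frac3{2D}$.
\item For the Gaussian kernel, refitting $b$ gives excess objective
$O(C^2M^{-1-1/D+\eta})$ for every $\eta>0$ and $C\ge1$.
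\end{itemize}

The contributions are of two kinds.
\begin{itemize}
\item \emph{Theoretical:} Theorems \ref{thm:upper} and \ref{thm:lower} give
matching exponents, and Corollaries \ref{cor:main} and \ref{cor:smooth} give the
consequences for the trained classifier.
\item \emph{Constructive:} Section \ref{sec:construct} builds the set. Its main
ingredient is a partition of an arbitrary point set that is rarely crossed by a
polynomial, even after an arbitrary Lipschitz perturbation (Lemma
\ref{lem:partition}).
\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:analysis}
states the property that defines our representative set, derives the error
bounds and proves the lower bounds. Section \ref{sec:construct} gives the
construction, and Section \ref{sec:disc} compares the rates and lists what
remains open.

\section{Related Work}\label{sec:related}

A weighted subset that approximates an objective is usually called a coreset.
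The known bounds fall into two groups.

\subsection{Bounds that do not use the input dimension}

\emph{Optimization-based core sets} \citep{Tsang,Clarkson} are produced while
solving one SVM instance. They approximate the solution of that instance, and do
not control the objective at other classifiers or other values of $C$.

\emph{Independent sampling} gives uniform error $O(M^{-1/2})$ on a ball of
$\mathbb H$ \citep{Bartlett}. Sampling coresets with relative error were studied
by \citet{Tukan} and \citet{AP}. \citet{AMOP} give matching upper and lower
bounds on the sample size for the regularized hinge loss, including kernel SVMs.
Their sample size is quadratic in the inverse accuracy, so the rate is again
$M^{-1/2}$. When all parameters are regularized, the minimizer on a sample has
excess objective $O(C^2/M)$ \citep{Sridharan}.

\subsection{Bounds in fixed dimension}

\emph{Approximation of zonoids} \citep{BLM,Matousek,Siegel} is the closest
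earlier work. Using it, \citet{LLW} answered a question of \citet{Andoni} by
showing that the optimal rate for the \emph{linear} SVM in $\R^D$ is
$M^{-1/2-3/(2D)}$, up to logarithms. The dimension in this result is that of the
feature space, which is infinite for Gaussian and Mat\'ern kernels. We show that
the Gaussian kernel has the same exponent as the linear kernel and that every
Mat\'ern kernel has a smaller one.

\emph{Quadrature and kernel thinning} \citep{Novak,Karnin,Dwivedi} approximate
averages of smooth functions. The exponent $\frac12+\frac\nu D$ is the classical
one for integrating $f_\w$ itself. It transfers to the hinge loss when
$\nu+D/2<3/2$, since $f\mapsto f_+$ is then bounded on the Sobolev space
\citep{Bourdaud}. For $D\ge2$ this covers only $D=2$ and $\nu<1/2$.
\citet{Temlyakov} compares discretization of integral norms with integration.
\emph{Determinantal sampling} improves on $M^{-1/2}$ for data drawn from a
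regular density, either for a single H\"older function or for a Lipschitz family
of bounded dimension \citep{Bardenet,Tran}. We know of no earlier determination
of the rate for the hinge loss on arbitrary data with Gaussian or general
Mat\'ern kernels, and no earlier appearance of the exponent $\frac32-\kappa$.

Several ideas in our proofs are borrowed. Repeated removal of a constant
fraction of the points follows \citet{Matousek} and \citet{Siegel}. Obtaining
low crossing numbers from a random sample and duality is in the tradition of
\citet{Chazelle}. Rounding by projecting a Gaussian vector is due to
\citet{Rothvoss}, and we analyze it with a divergence identity as in
\citet{Meyer}. The neighborhoods in Lemma \ref{lem:cover} are modeled on the
Dikin ellipsoids of interior point methods. The lower bound combines Fourier
averaging over rigid motions \citep{Beck} with a standard volume argument.

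\section{Analysis of AESVM}\label{sec:analysis}

Throughout, $\Omega=[0,1)^D$ contains the data, $s=\nu+D/2$, and $\cB$ is the
unit ball of the Sobolev space $H^s(\R^D)$. The norm $\|\cdot\|_\infty$ is taken
on $\Omega$. Constants in $O$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on
$D$, $\nu$ and the kernel. The symbol $\tO$ also hides a fixed power of
$\log 2M$, or of $\log n$ in Section \ref{sec:construct}.

\subsection{Definition of the representative set}

We use two conditions on the kernel, each with some constant $A$.
\begin{description}
\item[$(U_\nu)$] Each $f_\w$ agrees on $\Omega$ with a function of $H^s$ norm at
most $A\|\w\|$.
\item[$(L_\nu)$] Each $f\in H^s(\R^D)$ agrees on $\Omega$ with some $f_\w$ with
$\|\w\|\le A\|f\|_{H^s}$.
\end{description}
The function space of a Mat\'ern kernel of smoothness $\nu$ is $H^s(\R^D)$, with
an equivalent norm \citep[Chapter 10]{Wendland}, so both conditions hold. The
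Laplacian kernel is the case $\nu=1/2$. Gaussian and polynomial kernels satisfy
$(U_\nu)$ for every $\nu$.

The next proposition is proved in Section \ref{sec:construct}. We write $\mu(f)$
for $\int f\,d\mu$.

\begin{proposition}\label{prop:key}
Let $\mu$ be a finitely supported probability measure on $\Omega$ and let
$M\ge1$. There is a probability measure $\mu'$, carried by at most $M$ points of
the support of $\mu$, such that
\begin{equation}\label{eq:keyA}
|(\mu-\mu')(f_+)|\le\tO(M^{-\alpha})\qquad\text{for all }f\in\cB .
\end{equation}
If $\nu\ge6D$, it also satisfies, for all $f,\bar f\in\cB$,
\begin{equation}\label{eq:keyB}
|(\mu-\mu')(f_+-\bar f_+)|\le
\tO\big(M^{-\frac12-\frac1{2D}+\frac{3D}\nu}\big)\|f-\bar f\|_\infty+O(M^{-3}).
\end{equation}
\end{proposition}

Let $M\ge2$, and let $\mu_y$ be the empirical measure of the $N_y$ vectors with
label $y$. Apply Proposition \ref{prop:key} to each $\mu_y$ with
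$\lfloor M/2\rfloor$ points. Give each point $x_t$ in the support of $\mu_y'$
the label $y$ and the weight $\beta_t=N_y\mu'_y(\{x_t\})$. We call the result a
\emph{balanced representative set of order $\nu$}. Its weights are positive and
sum to $N$. Each class is reduced without reference to the other, and the set
depends neither on $C$ nor on the bandwidth of the kernel.

\subsection{Properties of AESVM}

\begin{theorem}\label{thm:upper}
Let the kernel satisfy $(U_\nu)$. There is $\delta_M=\tO(M^{-\alpha})$,
independent of the dataset, such that a balanced representative set of order
$\nu$ satisfies
\[
|F_1(\w,b)-F_2(\w,b)|\le C\,\delta_M\|\w\|\qquad
\text{for all }\w\in\mathbb H,\ b\in\R,\ C>0 .
\]
\end{theorem}

\begin{proof}
The weight of each class is preserved, so the claim holds for $\w=0$. Otherwise
the loss on class $y$ equals $A\|\w\|(f+t)_+$ for some $f\in\cB$ and $t\in\R$.
Since $s>D/2$, the number $B_0=\sup_{f\in\cB}\|f\|_\infty$ is finite. Clipping
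$t$ to $[-B_0,B_0]$ changes $(f+t)_+$ by a constant on $\Omega$, and
$\mu_y-\mu_y'$ annihilates constants. After clipping, $f+t$ agrees on $\Omega$
with a function of $H^s$ norm $O(1)$. Apply \eqref{eq:keyA} to each class and
add the results with coefficients $CN_y/N$.
\end{proof}

The two bounds in \eqref{eq:old} now take the following form.

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:upper},
\[
|F_1(\w_1^*,b_1^*)-F_2(\w_2^*,b_2^*)|\le C^{3/2}\delta_M,\qquad
F_1(\w_2^*,b_2^*)-F_1(\w_1^*,b_1^*)\le2C^{3/2}\delta_M .
\]
\end{corollary}

\begin{proof}
Each $F_i$ is $\frac12\|\w\|^2$ plus a convex function, so
\begin{equation}\label{eq:strong}
F_i(\w,b)-F_i(\w_i^*,b_i^*)\ge\tfrac12\|\w-\w_i^*\|^2 .
\end{equation}
As $F_i(0,0)=C$ and $F_i(\w_i^*,b_i^*)\ge\frac12\|\w_i^*\|^2$, we get
$\|\w_i^*\|\le\sqrt C$. Hence $|F_1-F_2|\le C^{3/2}\delta_M$ at both minimizers,
and both claims follow.
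\end{proof}

For smooth kernels the excess objective becomes smaller if the single number $b$
is refitted on the full data.

\begin{corollary}\label{cor:smooth}
Let the kernel satisfy $(U_\nu)$ for every $\nu$, and let $\eta>0$. For a
balanced representative set of sufficiently large order $\nu=\nu(D,\eta)$,
Theorem \ref{thm:upper} and Corollary \ref{cor:main} hold with
$\delta_M=O(M^{-1/2-3/(2D)+\eta})$. Moreover, for all $C\ge1$,
\[
\tfrac12\|\w_2^*-\w_1^*\|^2\le\min_bF_1(\w_2^*,b)-F_1(\w_1^*,b_1^*)
=O\big(C^2M^{-1-1/D+\eta}\big).
\]
\end{corollary}

\begin{proof}
The first claim holds because $\gamma\to3/2$ as $\nu\to\infty$. Let $\mathcal E$
be the middle expression in the display. The left inequality is
\eqref{eq:strong}.

Put $E=F_1-F_2$. Repeat the proof of Theorem \ref{thm:upper} with the scale
$A\sqrt C$ and with \eqref{eq:keyB}. Clipping does not increase the difference
of two offsets. So, for $\|\w\|,\|\w'\|\le\sqrt C$ and all $b,b'$,
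\begin{equation}\label{eq:lip}
|E(\w,b)-E(\w',b')|\le C\delta'\big(\|f_\w-f_{\w'}\|_\infty+|b-b'|\big)
+O(C^{3/2}M^{-3}),
\end{equation}
where $\delta'=\tO(M^{-1/2-1/(2D)+3D/\nu})$.

Let $\rho=\|f_{\w_1^*}-f_{\w_2^*}\|_\infty$, so that
$\rho\lesssim\sqrt{\mathcal E}$. We claim that some $b'$ with
$|b'-b_2^*|\le\rho$ satisfies
\begin{equation}\label{eq:bias}
\mathcal E\le F_1(\w_2^*,b_2^*)-F_1(\w_1^*,b').
\end{equation}
If $|b_1^*-b_2^*|\le\rho$, take $b'=b_1^*$. Suppose that $b_1^*<b_2^*-\rho$.
Each loss term is convex and $f_{\w_2^*}+\rho\ge f_{\w_1^*}$, so
$b\mapsto F_1(\w_2^*,b+\rho)-F_1(\w_1^*,b)$ is non-decreasing. Its value at
$b_1^*$ is at least $\mathcal E$, and we take $b'=b_2^*-\rho$. If
$b_1^*>b_2^*+\rho$, use the non-increasing function
$b\mapsto F_1(\w_2^*,b-\rho)-F_1(\w_1^*,b)$ and take $b'=b_2^*+\rho$.

Since $F_2(\w_2^*,b_2^*)\le F_2(\w_1^*,b')$, inequalities \eqref{eq:bias} and
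\eqref{eq:lip} give $\mathcal E\lesssim C\delta'\sqrt{\mathcal E}+C^{3/2}M^{-3}$.
Thus $\mathcal E\lesssim C^2\delta'^2+C^{3/2}M^{-3}$, which proves the claim when
$\nu\ge6D$ and $6D/\nu<\eta$.
\end{proof}

\subsection{Lower bounds}

Fix a smooth radial function $\varphi:\R^D\to[0,1]$ that equals $1$ on the ball
of radius $1/2$ and vanishes outside the unit ball. For $\ell\le1$, a sum of $q$
translates of $\varphi(\cdot/\ell)$ with disjoint supports satisfies
\begin{equation}\label{eq:bump}
\Big\|\sum_{j=1}^q\varphi\big((\cdot-z_j)/\ell\big)\Big\|_{H^s}
\lesssim\sqrt q\,\ell^{D/2-s}=\sqrt q\,\ell^{-\nu}.
\end{equation}
This follows by scaling for integer orders, and by interpolation for the others.
We also use the fact that the function space of the Gaussian kernel
$e^{-\sigma|x-x'|^2}$ contains $e^{-\sigma|x|^2}p(x)$ for every polynomial $p$.

\begin{theorem}\label{thm:lower}
Let the kernel satisfy $(L_\nu)$. For every $M$ there is a dataset in $\Omega$,
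with two classes of equal size, such that every choice of at most $M$ training
vectors and real weights has
\[
\sup_{\|\w\|\le1,\ b\in\R}|F_1(\w,b)-F_2(\w,b)|\gtrsim C\,M^{-\alpha}.
\]
For the Gaussian kernel the same holds with $\alpha=\frac12+\frac3{2D}$.
\end{theorem}

\begin{proof}
\emph{Reduction to a seminorm.} Let $1/h$ be the least integer with
$n:=h^{-D}\ge8M$, and let $x_1,\dots,x_n$ be the points of
$h\mathbb Z^D\cap\Omega$. For $v\in\R^n$ define
\[
\|v\|_*=\sup_{\|\w\|,\|\w'\|\le1}
\Big|\sum_iv_i\big(|f_{\w'}(x_i)|-|f_\w(x_i)|\big)_+\Big| .
\]
Suppose that $v$ has non-negative integer entries. Let the positive class
contain $v_i$ copies of $x_i$, and let the negative class consist of $\|v\|_1$
copies of the origin. Let $\beta\in\R^n$ record the weights of the selected
positive vectors, so that $\beta$ is $M$-sparse. At $b=1$ the positive loss is
$(-f_\w)_+$, and the negative loss is affine in $\w$ near $0$. We have
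$(a+u)_++(a-u)_+-2a_+=(|u|-|a|)_+$. So, for $\w,\w'$ of norm below a small
constant, $E=F_1-F_2$ satisfies
\[
E(\w+\w',1)+E(\w-\w',1)-2E(\w,1)
=\frac CN\sum_i(v_i-\beta_i)\big(|f_{\w'}(x_i)|-|f_\w(x_i)|\big)_+ .
\]
The supremum in the theorem is therefore $\gtrsim C\|v-\beta\|_*/\|v\|_1$.

It suffices to find a non-zero $v\in\R^n$ with
\begin{equation}\label{eq:goal}
\|v-\beta\|_*\gtrsim h^{D\alpha}\|v\|_1\qquad
\text{for all $2M$-sparse }\beta .
\end{equation}
Indeed, the positive or the negative part of $v$ is then at least half as far
from all $M$-sparse vectors. We approximate that part by a non-negative rational
vector and clear denominators.

\emph{The case $\gamma=\nu$.} Take $v=(1,\dots,1)$ and $\w=0$. By
\eqref{eq:bump} and $(L_\nu)$, the function
$h^s\sum_{i:\beta_i=0}\varphi(3(x-x_i)/h)$ equals some $f_{\w'}$ with
$\|\w'\|=O(1)$. Hence $\|v-\beta\|_*\gtrsim nh^s$, which is \eqref{eq:goal}.

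\emph{The case $\gamma<\nu$: test vectors.} Here $\nu>1/2$, so
$\ell:=h^{2/(2\nu+d)}$ lies in $[h,1]$. Write $x=(\bar x,x^{(D)})\in\R^d\times\R$
and define the plate function
\[
T(x)=\big(h'\varphi(x/\ell)-|x^{(D)}|\big)_+,\qquad h'=h/(8\sqrt D).
\]
Take $q=\lceil1/\ell\rceil^d$ points $z_j$ forming a cubic grid of spacing
$3\ell$ in a bounded part of the hyperplane $x^{(D)}=0$. For a rigid motion
$x\mapsto\mathsf Ox+t$, let
\[
a_j=\big(T(\mathsf Ox_i+t-z_j)\big)_{i\le n}\in\R^n,\qquad j=1,\dots,q.
\]
These vectors have disjoint supports. A plate contains $O((\ell/h)^d)$ grid
points, so $|a_j|\le\varrho$ for some $\varrho\asymp h(\ell/h)^{d/2}$.

The sum of any subfamily of the plates has the form $(u-|a|)_+$. Here $a$ is
affine, $u\ge0$, and $\|u\|_{H^s}\lesssim h\ell^{-d/2-\nu}=1$ by
\eqref{eq:bump}. Splitting the indices by the sign of $\langle a_j,v\rangle$
gives, for bounded $t$,
\begin{equation}\label{eq:sheet}
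\sum_{j=1}^q|\langle a_j,v\rangle|\lesssim\|v\|_* .
\end{equation}

Let $\mathsf O$ be a uniformly random orthogonal matrix. Let $t$ be uniform in a
fixed ball, so large that all $a_j$ vanish when $t$ is outside it. Suppose that
$|\zeta|\le\pi\sqrt D/h$ and $|\bar\zeta|\le1/(2\ell)$. Then
$|\zeta\cdot x|\le1$ on the support of $T$, so
$|\widehat T(\zeta)|\ge\frac12\int T\gtrsim h^2\ell^d$. For each
$\zeta\in[-\pi/h,\pi/h]^D$, the vector $\mathsf O\zeta$ meets these two
conditions with probability $\gtrsim(h/\ell)^d$. Put
$\widehat v(\zeta)=\sum_iv_ie^{\mathrm i\zeta\cdot x_i}$. Plancherel's theorem in
$t$, followed by Parseval's identity on $[-\pi/h,\pi/h]^D$, gives
\begin{equation}\label{eq:cov}
\E\langle a_j,v\rangle^2\asymp\int|\widehat v(\zeta)|^2\,
\E|\widehat T(\mathsf O\zeta)|^2\,d\zeta
\gtrsim h^4\ell^{2d}(h/\ell)^dh^{-D}|v|^2\asymp\frac{\varrho^2}n|v|^2 .
\end{equation}

\emph{Selection of independent tests.} Let $V\subset\R^n$ be a subspace of
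dimension less than $n/2$. Sum \eqref{eq:cov} over an orthonormal basis of
$V^\perp$ and over $j$. This shows that some motion has
$\sum_j\dist(a_j,V)^2\ge2c_1^2q\varrho^2$, for a constant $c_1>0$. While this sum
is at least $c_1^2q\varrho^2$, adjoin to $V$ a vector $a_j$ at distance at least
$c_1\varrho$ from it. The $a_j$ are orthogonal, so each such step lowers the sum
by at most $\varrho^2$. The motion therefore supplies at least $c_1^2q$ vectors.

Start from $V=\{0\}$ and use new motions until $m\ge n/2$ vectors have been
collected. Let them be the rows of a matrix $\mathbf A$. We used $O(m/q)$
motions, so by \eqref{eq:sheet}
\begin{equation}\label{eq:matrix}
\det(\mathbf A\mathbf A^T)\ge(c_1\varrho)^{2m},\qquad
\|\mathbf Av\|_1\lesssim\frac mq\|v\|_*\quad\text{for all }v.
\end{equation}

\emph{Choice of $v$.} Let $v$ be a standard Gaussian vector. With probability at
least $1/2$, both $\|v\|_1\le4n$ and $\|\mathbf Av\|_1\le4m\varrho$. Let
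$0<\eta<1$. The density of $\mathbf Av$ is at most $(c_1\varrho)^{-m}$, so it
lies in a given $\ell_1$ ball of radius $2\eta m\varrho$ with probability at most
$(4e\eta/c_1)^m$.

The vectors $\mathbf A\beta$ with $\beta$ $2M$-sparse lie in at most $2^n$
subspaces of dimension at most $2M\le m/2$. Those of $\ell_1$ norm at most
$5m\varrho$ thus have an $\eta m\varrho$-net of size at most
$4^m(11/\eta)^{m/2}$. For a small constant $\eta$, this size times
$(4e\eta/c_1)^m$ is less than $1/2$. So some $v$ with $\|v\|_1\le4n$ has
$\|\mathbf A(v-\beta)\|_1\ge\eta m\varrho$ for all $2M$-sparse $\beta$. By
\eqref{eq:matrix},
\[
\frac{\|v-\beta\|_*}{\|v\|_1}\gtrsim\frac{q\varrho}n
\asymp h^{(D+3)/2}\ell^{-d/2}=h^{(D+3)/2-\kappa}=h^{D\alpha}.
\]

\emph{The Gaussian kernel.} Take $\ell=q=1$ and the single test vector
\[
a_1=\big(e^{-\sigma|x_i|^2}(h'-|\omega\cdot x_i-t|)_+\big)_{i\le n},
\]
with $\omega$ uniform on the unit sphere and $t$ uniform in $[-2D,2D]$. Then
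\eqref{eq:sheet} holds and $|a_1|\le\varrho\asymp h^{1-d/2}$. Put
$u_i=e^{-\sigma|x_i|^2}v_i$. Plancherel's theorem in $t$ and polar coordinates
give
\[
\E\langle a_1,v\rangle^2\gtrsim
h^4\,\E\int_0^{\pi\sqrt D/h}|\widehat u(\tau\omega)|^2d\tau
\gtrsim h^{4+d}\int_{|\zeta|\le\pi\sqrt D/h}|\widehat u(\zeta)|^2d\zeta
\gtrsim h^3|v|^2 .
\]
This is \eqref{eq:cov} with $\ell=1$. The last two steps apply unchanged and
give the lower bound $h^{(D+3)/2}$.
\end{proof}

Approximate extreme points do not reach these rates through \eqref{eq:old}. Let
one class be the grid above, and let $x_0$ be a grid point that is not selected.
Suppose that $\phi(x_0)$ is within $\sqrt\epsilon$ of a convex combination
$\sum_t\pi_t\phi(x_t)$ of selected grid points. Then
$|f_\w(x_0)-\sum_t\pi_tf_\w(x_t)|\le\|\w\|\sqrt\epsilon$ for all $\w$. Under
$(L_\nu)$, the functions $\varphi(3(x-x_0)/h)$ and $|x-x_0|^2$ give
\begin{equation}\label{eq:eps}
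\sqrt\epsilon\gtrsim M^{-\min\{\nu,2\}/D}.
\end{equation}
For the Gaussian kernel, $e^{-\sigma|x|^2}|x-x_0|^2$ gives
$\sqrt\epsilon\gtrsim M^{-2/D}$. On the other hand $D\alpha>\min\{\nu,2\}$ for
all $D\ge2$. This is clear when $\gamma=\nu$. Otherwise $2\nu+d>2$, so
$\kappa<d/2$ and $D\alpha>2$.

\section{Construction of the representative set}\label{sec:construct}

This section proves Proposition \ref{prop:key}. Most of it concerns one
reduction step, which reweights $n$ points so that an eighth of them get weight
zero. The points are first segregated by dyadic cubes and then into cells. The
change of weights is chosen to nearly preserve the averages of functions that
are polynomial on the cells.

Fix a set $S=\{x_1,\dots,x_n\}\subset\Omega$, with $n$ larger than a suitable
constant, and weights $\beta_i\in(0,1]$. Put $L=(\log n)^{3D+2}$. Let $J$ be the
largest integer with $2^{JD}\le n/L$, and put $h=2^{-J}$. Thus
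$n^{-1/D}\le h=\tO(n^{-1/D})$. Let $\cP$ be the space of real polynomials in $D$
variables of degree at most $k=\lceil s\rceil$, and let $k_0=\dim\cP$.

\subsection{First level of segregation: dyadic cubes}

Let $\cD_j$ be the set of half-open dyadic cubes of side $2^{-j}$ in $\Omega$.
The cubes of $\cD_J$ are called \emph{fine}. A dyadic cube $Q$ has side
$\ell_Q$, parent $\hat Q$ and closed concentric triple $3Q$, and it contains
$n_Q$ points of $S$.

Let $f\in\cB$. The Bramble--Hilbert lemma, which also holds for fractional $s$
\citep{Dupont}, and the Sobolev embedding give polynomials $p_Q\in\cP$ with
\[
\|f-p_Q\|_{L^\infty(3Q)}\lesssim\ell_Q^\nu\,|f|_{H^s(3Q)} .
\]
Here $|\cdot|_{H^s}$ is the Sobolev--Slobodeckij seminorm of order $s$. Put
$e_\Omega=1$, and otherwise
$e_Q=\|f-p_Q\|_{L^\infty(3Q)}+\|f-p_{\hat Q}\|_{L^\infty(3\hat Q)}$. The triples
of one level have bounded overlap, so
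\begin{equation}\label{eq:energy}
\sum_{Q\in\cD_j}e_Q^2\lesssim2^{-2\nu j}.
\end{equation}
Fix a constant $B\ge6D$ such that $|p_Q|\le B$ on $3Q$ for all $f$ and $Q$. Let
$f_j$ be the function that equals $p_Q$ on each $Q\in\cD_j$.

\begin{lemma}\label{lem:lip}
Let $\lambda>0$, $i<j\le J$ and $R\in\cD_i$. Let $\mathcal Q\subset\cD_j$ be a
family of cubes in $R$ at mutual $\ell_\infty$ distance at least $2^{-j}$.
Suppose that $e_{Q'}\le\lambda\ell_{Q'}$ for every dyadic $Q'\subsetneq R$ that
contains a cube of $\mathcal Q$. Then the function equal to $p_Q-p_R$ on each
$Q\in\mathcal Q$ is $c_2J\lambda$-Lipschitz on $\bigcup\mathcal Q$, for a
constant $c_2$. The same holds for $p_{\hat Q}-p_R$.
\end{lemma}

\begin{proof}
For each such $Q'$, equivalence of norms on $\cP$ gives
$|\nabla(p_{Q'}-p_{\hat Q'})|\lesssim e_{Q'}/\ell_{Q'}\le\lambda$ on $3Q'$.
Summing over ancestors, $|\nabla(p_{Q'}-p_R)|\lesssim J\lambda$ on $3Q'$. This
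settles the case of two points in the same cube.

Let $x,x'$ lie in different cubes of $\mathcal Q$, and put
$\delta=|x-x'|_\infty\in[2^{-j},\ell_R]$. Let $Q^*\subseteq R$ be the dyadic cube
containing $x$ with side in $[\delta,2\delta)$. Both points lie in $3Q^*$, so
$p_{Q^*}-p_R$ changes by $O(J\lambda\delta)$ between them. At each of the two
points, the local polynomials $p_Q$ and $p_{\hat Q}$ and the polynomial $p_{Q^*}$
are all within $2\lambda\delta$ of $f$. When $Q^*=R$, this uses the hypothesis
for a child of $R$. The claim follows.
\end{proof}

\subsection{Second level of segregation: cells}

Lemma \ref{lem:lip} leads to the following class. An \emph{admissible function}
is a function $g$ with a given decomposition $g=p+u$, where $p\in\cP$ and
$u:\R^D\to\R$ is $(1/h)$-Lipschitz. We also require $\sup|u|$ and the
coefficients of $p$ to be at most $n^{k+4}$ in absolute value. A function $g$
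\emph{cuts} a set if $|g|\le1$ at one of its points and $|g|>6D$ at another.

Suppose that an admissible $g$ cuts a fine cube. Then $p$ varies on that cube by
more than $6D-1-\sqrt D\ge4D$, so
\begin{equation}\label{eq:slope}
\max_i|\partial_ip|\ge4/h\quad\text{at some point of the cube.}
\end{equation}

\begin{lemma}\label{lem:count}
Let $R$ be a dyadic cube of side $r$, let $h\le\ell\le r$, and let $g$ be
admissible. At most $O((r/\ell)^d\log n)$ dyadic cubes $Q\subseteq R$ of side
$\ell$ contain a fine cube that is cut by $g$.
\end{lemma}

\begin{proof}
Put $I_i=|\partial_ip|\,\mathbf 1\{|\partial_ip|\ge2/h\}/(1+|g|)$. On a segment
in $R$ parallel to the $i$th axis, the set where $|\partial_ip|\ge2/h$ consists
of $O(1)$ intervals. On each of them $g$ is monotone, with
$|\partial_ig|\ge|\partial_ip|/2$ almost everywhere. Since $|g|\le n^{O(1)}$, the
integral of $I_i$ over the segment is $O(\log n)$. Hence
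$\sum_i\int_RI_i\lesssim r^d\log n$.

Let $Q$ be one of the cubes being counted, and put
$a=\max_i\sup_Q|\partial_ip|$. Then $a\ge4/h$ by \eqref{eq:slope}. As $|g|\le1$
somewhere in $Q$, we have $1+|g|\lesssim a\ell$ on $Q$. Also
$|\nabla\partial_ip|\lesssim a/\ell$ on $Q$, so for some $i$ we have
$|\partial_ip|\ge a/2$ on a subset of $Q$ of volume $\gtrsim\ell^D$. Thus
$\sum_i\int_QI_i\gtrsim\ell^d$.
\end{proof}

The data may be concentrated in the cubes that $g$ cuts, so the cubes have to be
divided further. We use three known facts.
\begin{description}
\item[(F1)] A finite set of vectors contains a basis of its span in which all
its members have coefficients of modulus at most $1$. By Cramer's rule, any
basis of maximal determinant has this property.
\item[(F2)] (Lelong's inequality; see \citealp[Section 15]{Chirka}.) A closed
complex submanifold of $\CC^{m}$ of dimension $D$ that contains the origin has
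$2D$-dimensional volume at least $\pi^Dt^{2D}/D!$ inside the ball of radius $t$
about the origin.
\item[(F3)] \citep{Kurdyka} A semialgebraic subset of $\R^a\times\R^b$ has a
finite partition into semialgebraic parts with the following property. For each
part and each $t\in\R^a$, any two points of the fiber over $t$ are joined within
that fiber by an arc of length at most a constant times their distance. The
constant does not depend on $t$.
\end{description}

\begin{lemma}\label{lem:expand}
There is a constant $c_3\in(0,1]$ with the following property. Let $\tau>0$, and
regard $P\in\cP^D$ as a map from $\CC^D$ to $\CC^D$. Then
$\{z:|P'(z)v|\ge\tau|v|\text{ for all }v\in\CC^D\}$ is a union of $O(1)$
semialgebraic sets, on each of which $|P(z)-P(z')|\ge c_3\tau|z-z'|$.
\end{lemma}

\begin{proof}
Treat $t=(P,\tau)$ as a parameter. The triples $(t,\zeta,z)$ with $z$ in the
stated set and $\zeta=P(z)$ form one semialgebraic set. Its fibers over
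$(t,\zeta)$ are discrete by the inverse function theorem, and hence finite. By
cylindrical decomposition it is a finite union of graphs of continuous
semialgebraic maps $z=Z(t,\zeta)$. Subdivide their domains by (F3).

For fixed $t$, the map $Z(t,\cdot)$ is a continuous right inverse of $P$. It
therefore agrees, near each point of its domain, with a holomorphic local
inverse, whose derivative at that point has norm at most $1/\tau$. Following the
arcs of (F3) shows that $Z(t,\cdot)$ is $O(1/\tau)$-Lipschitz on the fiber of
each part. The images of these fibers are the required sets.
\end{proof}

The zero sets of $m$ admissible functions can divide space into far more than
$m^D$ regions. The next lemma shows that about $m^D$ cells still suffice if
bounded changes of value are tolerated. Put $\eta_0=1/(4k_0)$. An admissible
$g=p+u$ \emph{separates} the ordered pair $(x,y)$ if
$|p(x)-p(y)|>\eta_0(1+|g(y)|)$.

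\begin{lemma}\label{lem:cover}
Let $R$ be a dyadic cube of side $r\ge h$, and let $g_i=p_i+u_i$, $i\le m$, be
admissible. Then $S\cap R$ has a partition into $O((m\log n+r/h)^D)$ cells with
the following properties. Each cell lies in a fine cube. Each cell has a center
$y\in S\cap R$ such that, for every $x$ in the cell, $|x-y|\le\eta_0h$ and no
$g_i$ separates $(x,y)$.
\end{lemma}

\begin{proof}
Extend $g_i$ to $\CC^D$ by $g_i(z)=p_i(z)+u_i(\operatorname{Re}z)$, and put
$\rho_i=1+|g_i|$. Let $\Gamma=2D^{3/2}/c_3$. For $j=1,\dots,D$ add the functions
$g_{m+j}(z)=p_{m+j}(z)=\Gamma z_j/h$, with $\rho_{m+j}=1$. Put $\delta=\eta_0/4$,
and for $y\in S\cap R$ define
\[
U(y)=\{z\in\CC^D:|p_i(z)-p_i(y)|<\delta\rho_i(y)\text{ for all }i\le m+D\}.
\]
If $z\in U(y)$, the last $D$ conditions give $|z-y|\le\delta h$. Hence
$|g_i(z)-g_i(y)|\le2\delta\rho_i(y)$, and
\begin{equation}\label{eq:slow}
\tfrac12\rho_i(y)\le\rho_i(z)\le\tfrac32\rho_i(y).
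\end{equation}

Choose a maximal set of centers $y$ for which the sets $U(y)$ are disjoint.
Assign each $x\in S\cap R$ to a center $y$ such that $U(x)$ meets $U(y)$. By
\eqref{eq:slow}, $\rho_i(x)\le3\rho_i(y)$. So
$|p_i(x)-p_i(y)|\le\eta_0\rho_i(y)$ for all $i\le m+D$, and in particular
$|x-y|\le\eta_0h$. The points assigned to one center meet at most $2^D$ fine
cubes. Splitting them accordingly gives the cells.

It remains to count the centers. Let $\partial p_i$ be the complex gradient, and
define
\[
\cV(z)=\max_{|I|=D}\Big|\det\big(\partial p_i(z)/\rho_i(z)\big)_{i\in I}\Big|^2,
\]
where $I\subseteq\{1,\dots,m+D\}$. Let $\tilde R$ be the $h$-neighborhood of $R$
in $\CC^D$. It contains every $U(y)$, so it is enough to prove
\begin{equation}\label{eq:two}
\int_{U(y)}\cV\gtrsim1\qquad\text{and}\qquad
\int_{\tilde R}\cV\lesssim(m\log n+r/h)^D .
\end{equation}

For the first bound, apply (F1) to the polynomials $(p_i-p_i(y))/\rho_i(y)$. The
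basis obtained defines a map $\Phi:\CC^D\to\CC^{k'}$ with $k'\le k_0$ and
$\Phi(y)=0$. The coordinates of $z-y$ are linear combinations of the components
of $\Phi$, so $\Phi$ embeds $\CC^D$ as a closed complex submanifold. By (F1), the
set $\{|\Phi|<\delta/k_0\}$ lies in $U(y)$. By (F2), the integral of
$\det(\Phi'^*\Phi')$ over this set is $\gtrsim1$. The Cauchy--Binet formula and
\eqref{eq:slow} give $\det(\Phi'^*\Phi')\lesssim\cV$ there.

For the second bound, fix $I$, and let $Z_I\subseteq\tilde R$ be the set where
$I$ attains the maximum in $\cV$. Put $P=(p_i)_{i\in I}$ and $G=(g_i)_{i\in I}$.
At a point of $Z_I$, (F1) writes each $\partial p_{m+j}$ as a combination of the
$\partial p_i/\rho_i$, $i\in I$, with coefficients of modulus at most $1$. Since
$\rho_i\ge1$,
\[
|P'(z)v|\ge\frac\Gamma{Dh}|v|\qquad\text{for all }v\in\CC^D .
\]
By Lemma \ref{lem:expand}, $Z_I$ is covered by $O(1)$ pieces on which
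$|P(z)-P(z')|\ge2\sqrt D\,|z-z'|/h$. The map $G-P$ is $(\sqrt D/h)$-Lipschitz, so
on each piece $|G(z)-G(z')|\ge\frac12|P(z)-P(z')|$.

Thus $P$ and $G$ are injective on a piece, and $P\circ G^{-1}$ is $2$-Lipschitz.
The real Jacobian of $P$ is $|\det P'|^2$. So the image under $G$ of the measure
$|\det P'|^2dz$ on the piece is at most $4^D$ times Lebesgue measure. On $Z_I$ we
have $\cV=|\det P'|^2\prod_{i\in I,\,i\le m}(1+|g_i|)^{-2}$. Hence
$\int_{Z_I}\cV$ is at most a constant times a product of $D$ planar integrals.
An index $i\le m$ contributes
\[
\int_{\zeta\in\CC,\ |\zeta|\le n^{O(1)}}(1+|\zeta|)^{-2}=O(\log n).
\]
An index $i>m$ contributes the area of $p_i(\tilde R)$, which is $O(r/h)$.
Summing over $I$ proves \eqref{eq:two}.
\end{proof}

\begin{lemma}\label{lem:partition}
For each dyadic cube $R$ of side $r\ge h$, there is a random partition $\Pi_R$
of $S\cap R$ into $O\big((\log n)^D(n_R/L+(r/h)^D)\big)$ cells, each inside a
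fine cube, with the following property. For every admissible $g$, the expected
number of points in cells cut by $g$ is $\tO(n_R^{d/D})$.
\end{lemma}

\begin{proof}
Assume $n_R>0$ and put $m=\lceil(n_R/L)^{1/D}\rceil$. There are finitely many
partitions and finitely many patterns of cut subsets. By the minimax theorem it
suffices to find a suitable partition when $g$ is drawn from a given finitely
supported distribution.

Draw $g_1,\dots,g_m$ independently from that distribution. A pair in $S^2$ that
is separated with probability at least $3(\log n)/m$ escapes all of them with
probability at most $n^{-3}$. Fix a draw that separates every such pair, and
apply Lemma \ref{lem:cover}. The number of cells is as claimed.

Consider a cell with center $y$. Apply (F1) to the functionals
$p\mapsto p(x)-p(y)$ on $\cP$, for $x$ in the cell. This selects at most $k_0$
points $x$. With probability at least $1-3k_0(\log n)/m$, a random $g$ separates
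none of the selected pairs $(x,y)$. In that event every $x$ in the cell satisfies
\[
|g(x)-g(y)|\le k_0\eta_0(1+|g(y)|)+\eta_0\le\tfrac12(1+|g(y)|).
\]
Then $1+|g|$ varies on the cell by a factor of at most $3$, and the cell is not
cut. The expected number of points in cut cells is thus at most
$3k_0n_R(\log n)/m=\tO(n_R^{d/D})$.
\end{proof}

\subsection{Choice of the weights}

We first split the hinge into smooth pieces. Let $\chi$ be the convolution of
$t_+$ with the probability density proportional to $\exp(-1/(1-t^2))$ on
$(-1,1)$. Then $\chi(t)=t_+$ for $|t|\ge1$. For $\theta>0$ put
\[
\psi(t)=\tfrac12\chi(2t)-\chi(t),\qquad\psi_\theta(t)=\theta\psi(t/\theta).
\]
The function $\psi_\theta$ is $1$-Lipschitz, vanishes for $|t|\ge\theta$, and is
bounded by $\theta$. Let $\Theta$ be the set of powers of two in $[n^{-3},1]$.
Telescoping gives
\begin{equation}\label{eq:split}
\Big|t_+-\chi(t)-\sum_{\theta\in\Theta}\psi_\theta(t)\Big|\le n^{-3}.
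\end{equation}

For $j\ge1$, the $j$th derivatives of $\chi$ and $\psi$ are bounded by
$c^j(j!)^2$ for a constant $c$. By Jackson's theorem, polynomials of degree
$k_1\ge2j$ approximate both functions on $[-B,B]$ within $(O(j^2)/k_1)^j$. Taking
$j=\lceil10\log n\rceil$, we can fix $k_1=O(\log^2n)$ so that this error is at
most $n^{-10}$.

For a function $v$ on $S$ write $[v]=(\beta_iv(x_i))_{i\le n}$. Let $W(\Pi_R)$ be
the space of vectors $[v]$ such that $v$ vanishes outside $R$ and is a polynomial
of degree at most $kk_1$ on each cell of $\Pi_R$. Let $\mathbf P_R$ be the
expectation of the orthogonal projection onto $W(\Pi_R)$. Let $W_R$ be the span
of the eigenvectors of $\mathbf P_R$ with eigenvalue at least $1/2$. Finally, let
$W$ be the sum of the $W_R$ over all dyadic $R$ of side at least $h$.

Since $\dim W_R\le2\operatorname{tr}\mathbf P_R$, Lemma \ref{lem:partition} gives
\[
\dim W\lesssim(J+1)(\log n)^{3D}\,n/L\lesssim n/\log n .
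\]
So $\dim W\le n/4$. The projection onto $W_R^\perp$ is at most
$2(\mathbf I-\mathbf P_R)$ in the positive semidefinite order, and hence
\begin{equation}\label{eq:dist}
\dist([v],W)^2\le2\,\E\dist([v],W(\Pi_R))^2\qquad\text{for all $v$ and $R$.}
\end{equation}
In particular, $[v]\in W$ if $v$ is a polynomial of degree at most $kk_1$ on each
fine cube.

\begin{lemma}\label{lem:round}
Given $n^{O(1)}$ vectors $z\in\R^n$, there is $\xi\in[-1,1]^n\cap W^\perp$, with
at least $n/8$ coordinates equal to $-1$, such that
$|\langle\xi,z\rangle|\lesssim\sqrt{\log n}\,\dist(z,W)$ for all of them.
\end{lemma}

\begin{proof}
Let $X$ be a standard Gaussian vector. Let $\xi$ be the point of the polytope
$[-1,1]^n\cap W^\perp$ nearest to $4X$. The map $X\mapsto\xi$ is odd,
$4$-Lipschitz and piecewise affine. Almost everywhere its divergence is
$4\dim F$, where $F$ is the face that contains $\xi$ in its relative interior.
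Gaussian integration by parts gives
\[
4\,\E\dim F=\E\langle\xi,X\rangle\le\E\|X\|_1\le n .
\]
Also $\dim F\ge3n/4-\#\{i:|\xi_i|=1\}$. So on average at least $n/2$ coordinates
are $\pm1$, and by symmetry on average at least $n/4$ are $-1$. At least $n/8$
are therefore $-1$ with probability at least $1/8$.

As a function of $X$, $\langle\xi,z\rangle$ has mean zero and Lipschitz constant
at most $4\dist(z,W)$. By Gaussian concentration its modulus exceeds
$t\dist(z,W)$ with probability at most $2e^{-t^2/32}$. A union bound with
$t=O(\sqrt{\log n})$ finishes the proof.
\end{proof}

Put $J^*=\max\{J,\lceil3\nu^{-1}\log_2n\rceil\}$. Consider all functions
$v=\mathbf 1_Q\cdot(\chi_1(p)-\chi_2(\bar p))$, where $Q$ is dyadic of level at
most $J^*$, the polynomials $p,\bar p\in\cP$ are bounded by $B$ on $Q$, and
$\chi_1,\chi_2$ are among $0$, $t_+$ and the $\psi_\theta$ with
$\theta\in\Theta$. This family has an $n^{-10}$-net of size $n^{O(1)}$ in the
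supremum norm. Apply Lemma \ref{lem:round} to the vectors $[v]$ of the net, and
define
\[
\Lambda(v)=\langle\xi,[v]\rangle=\sum_i\beta_i\xi_iv(x_i).
\]
Then $\Lambda(1)=0$, and every $v$ in the family satisfies
\begin{equation}\label{eq:conc}
|\Lambda(v)|\lesssim\sqrt{\log n}\,\dist([v],W)+n^{-8}.
\end{equation}

Now let $v=\mathbf 1_Q\cdot(\psi_\theta(p)-\psi_\theta(\bar p))$ belong to the
family, with $\ell_Q\ge h$, and let $R\supseteq Q$ be dyadic. Each cell of
$\Pi_R$ is inside $Q$ or disjoint from it. On a cell that $p/\theta$ does not
cut, either $\psi_\theta(p)=0$ throughout or $|p/\theta|\le6D$ throughout. In
both cases $\psi_\theta(p)$ is within $n^{-10}$ of a polynomial of degree at most
$kk_1$ on the cell. The same holds for $\bar p$.

Let $Y$ be the expected number of points of $Q$ whose cell in $\Pi_R$ is cut by
$p/\theta$ or by $\bar p/\theta$. Approximate $v$ by zero on those cells. Then
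\eqref{eq:dist} and \eqref{eq:conc} give
\begin{equation}\label{eq:cut}
|\Lambda(v)|\lesssim\sqrt{\log n}\,\|v\|_\infty\sqrt Y+n^{-8}.
\end{equation}
This also holds when the term with $\bar p$ is omitted.

\begin{lemma}\label{lem:step}
For every $f\in\cB$ we have $|\Lambda(f_+)|=\tO(n^{1-\alpha})$. If $\nu\ge6D$,
then for all $f,\bar f\in\cB$,
\[
|\Lambda(f_+-\bar f_+)|\le\tO\big(n^{\frac d{2D}+\frac{3D}\nu}\big)
\|f-\bar f\|_\infty+O(n^{-2}).
\]
\end{lemma}

\begin{proof}
For the first claim we prove the bound $\tO(\sqrt n\,h^\gamma)$. Errors of order
$n^{-2}$ are negligible, since $\alpha\le5/4$. Only cubes that meet $S$ matter.
We therefore use \eqref{eq:conc} and \eqref{eq:cut} only $\tO(n)$ times, and the
terms $n^{-8}$ are negligible too.

\emph{Scales below $h$.} We have $\|f-f_{J^*}\|_\infty\lesssim n^{-3}$. For
$J<j\le J^*$, use \eqref{eq:conc} with $\dist([v],W)\le|[v]|$, and then the
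Cauchy--Schwarz inequality and \eqref{eq:energy}. Up to negligible terms,
\[
|\Lambda((f_j)_+-(f_{j-1})_+)|\lesssim\sqrt{\log n}\sum_{Q\in\cD_j}e_Q\sqrt{n_Q}
\lesssim2^{-\nu j}\sqrt{n\log n}.
\]
So replacing $f$ by $f_J$ costs $\tO(\sqrt n\,h^\nu)$.

\emph{Splitting the rest.} Apply \eqref{eq:split} to $f_J$. On each fine cube,
$\chi(f_J)$ is within $n^{-10}$ of a polynomial of degree at most $kk_1$. Hence
$|\Lambda(\chi(f_J))|\le n^{-9}$. For $\theta\in\Theta$ write
\[
\psi_\theta(f_J)=\sum_{j=0}^J\sum_{Q\in\cD_j}v_Q,\qquad
v_Q=\mathbf 1_Q\cdot\big(\psi_\theta(p_Q)-\psi_\theta(p_{\hat Q})\big),
\]
where the second term is omitted for $Q=\Omega$. Note that
$\|v_Q\|_\infty\le\min\{2\theta,e_Q\}$. There are $O(\log^2n)$ pairs
$(\theta,j)$, so we fix one and put $\ell=2^{-j}$.

Put $\lambda=\theta/(c_2Jh)$. Call a dyadic cube $R$ \emph{steep} if $R=\Omega$
or $e_R>\lambda\ell_R$. For $Q\in\cD_j$ let $R(Q)$ be the smallest steep cube
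containing $Q$. Let $Y_Q$ be the number $Y$ in \eqref{eq:cut} for the function
$v_Q$ and the partition $\Pi_{R(Q)}$.

\emph{One steep cube.} Fix a steep $R$ of side $r\ge\ell$. If $r>\ell$, divide
the cubes $Q$ with $R(Q)=R$ into $2^D$ classes by the parities of their grid
positions. Lemma \ref{lem:lip} applies to each class. So the function equal to
$p_Q/\theta$ on the cubes of a class is $p_R/\theta$ plus a $(1/h)$-Lipschitz
function bounded by $2Bn^3$. The latter extends to $\R^D$ with the same Lipschitz
constant and bound. The coefficients of $p_R/\theta$ are $O(h^{-k}n^3)$. We thus
obtain an admissible function, and the same holds for $p_{\hat Q}/\theta$. If
$r=\ell$, then $Q=R$ and both polynomials are admissible with $u=0$.

In either case Lemmas \ref{lem:partition} and \ref{lem:count} give
\begin{equation}\label{eq:oneR}
\sum_{Q:R(Q)=R}Y_Q=\tO(n_R^{d/D}),\qquad
\#\{Q:R(Q)=R,\ Y_Q>0\}=\tO\big((r/\ell)^d\big).
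\end{equation}

\emph{All steep cubes of one side.} Let $\mathcal Q_r$ be the set of $Q\in\cD_j$
such that $Y_Q>0$ and $R(Q)$ has side $r$. There are $r^{-D}$ dyadic cubes of
side $r$, so H\"older's inequality and \eqref{eq:oneR} give
\begin{equation}\label{eq:sumY}
\sum_{Q\in\mathcal Q_r}Y_Q=\tO(n^{d/D}/r)=\tO(nh/r).
\end{equation}

For $r<1$, \eqref{eq:energy} shows that the number of steep cubes of side $r$ is
\[
O\big(r^{2\nu}/(\lambda r)^2\big)=\tO(h^2r^{2\nu-2}/\theta^2).
\]
This bound also holds for $r=1$ whenever $\mathcal Q_1$ is non-empty. Indeed,
$p_\Omega/\theta$ has gradient $O(1/\theta)$ on $\Omega$, so \eqref{eq:slope}
then forces $\theta\lesssim h$.

Combine this count with \eqref{eq:oneR} and $\|v_Q\|_\infty\le2\theta$.
Separately, combine \eqref{eq:energy} with $\|v_Q\|_\infty\le e_Q$. We obtain
\begin{equation}\label{eq:sumV}
\sum_{Q\in\mathcal Q_r}\|v_Q\|_\infty^2
=\tO\Big(\min\big\{\ell^{2\nu},\ (h/r)^2r^{2\nu+d}\ell^{-d}\big\}\Big)
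=\tO\big(r^{2\nu}(h/r)^{2-2\kappa}\big).
\end{equation}
The last step uses $\min\{a,a'\}\le a^\kappa a'^{1-\kappa}$, together with
$2\nu\kappa=d(1-\kappa)$ and $(2\nu+d)(1-\kappa)=2\nu$.

By \eqref{eq:cut}, the Cauchy--Schwarz inequality, \eqref{eq:sumY} and
\eqref{eq:sumV},
\[
\sum_{Q\in\mathcal Q_r}|\Lambda(v_Q)|
=\tO\big(\sqrt n\;r^\nu(h/r)^{3/2-\kappa}\big)=\tO(\sqrt n\,h^\gamma),
\]
because $r\le1$ and $h/r\le1$. Cubes with $Y_Q=0$ contribute negligible terms.
There are $O(\log n)$ values of $r$, so the first claim follows.

\emph{The second claim.} Choose $j$ with $2^{-j}\asymp n^{-3/\nu}$. Then $j\le J$
because $\nu\ge6D$. Replace $f$ and $\bar f$ by their piecewise polynomials of
level $j$, with pieces $p_R$ and $\bar p_R$, and apply \eqref{eq:split}. These
steps and the terms with $\chi$ cost $O(n^{-2})$. There remain $\tO(n^{3D/\nu})$
functions
\[
v=\mathbf 1_R\cdot\big(\psi_\theta(p_R)-\psi_\theta(\bar p_R)\big),
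\qquad R\in\cD_j,\ \theta\in\Theta .
\]
Each has $\|v\|_\infty\le\|f-\bar f\|_\infty+O(n^{-3})$. The polynomials
$p_R/\theta$ and $\bar p_R/\theta$ are admissible, so \eqref{eq:cut} holds with
$Y=\tO(n^{d/D})$. Summing proves the claim, since $\frac d{2D}+\frac{3D}\nu<1$.
\end{proof}

\subsection{Combining the steps}

The measure $\mu'$ is obtained from $\mu$ by repeating the following steps while
the support has $m>M$ points.
\begin{enumerate}
\item Let $S$ consist of the $n=\lceil m/2\rceil$ points of smallest mass. Each
has mass at most $2/m$. Let $\beta_i$ be $m/2$ times the mass of $x_i$.
\item Form the partitions $\Pi_R$, the subspace $W$ and the vector $\xi$.
\item Multiply the mass of each $x_i\in S$ by $1+\xi_i$, and discard the points
of mass zero.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:key}]
If $M$ is below a constant, any single point of the support will do. Otherwise
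run the procedure. The masses stay non-negative, and their sum stays $1$ because
$\Lambda(1)=0$. Each round removes at least $m/16$ points and changes the
integral of a function $v$ by $(2/m)\Lambda(v)$. By Lemma \ref{lem:step}, the
change in one round obeys \eqref{eq:keyA}, and also \eqref{eq:keyB} when
$\nu\ge6D$, with $m$ in place of $M$. All the exponents of $m$ are negative, and
the values of $m$ decrease geometrically and exceed $M$. Summing over the rounds
proves both bounds.
\end{proof}

\section{Discussion}\label{sec:disc}

Table \ref{tb:rates} compares the exponents for $D=3$, the dimension of the
seizure data of \citet{Nandan}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Kernel & Extreme points, at best & Independent sampling & Balanced sets\\ \hline
Laplacian, $\nu=1/2$ & $1/6$ & $1/2$ & $2/3$\\
Mat\'ern, $\nu=3/2$ & $1/2$ & $1/2$ & $13/15$\\
Mat\'ern, $\nu=5/2$ & $2/3$ & $1/2$ & $19/21$\\
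Gaussian & $2/3$ & $1/2$ & $1-\eta$\\ \hline
\end{tabular}
\caption{Worst-case exponents $a$ in the error bound $M^{-a}$ for $D=3$. The
entries for extreme points are the limits on $\sqrt\epsilon$ from
\eqref{eq:eps}. The last column is optimal for the uniform error, with $\eta>0$
arbitrary.}
\label{tb:rates}
\end{table}

The two branches of $\gamma$ meet at
\[
\nu^*=\tfrac14\Big(4-D+\sqrt{(D-2)^2+8}\Big).
\]
For $\nu\le\nu^*$, the hinge loss can be compressed at the classical quadrature
rate for the decision function. For $\nu>\nu^*$ the error is governed by the
margin surface. The loss of $\kappa$ relative to the linear kernel arises
because a Mat\'ern classifier can bend that surface independently on many small
patches, as in the proof of Theorem \ref{thm:lower}.

The results have some limits. The constants depend on $D$ and on the kernel, so
the gain over sampling matters mainly in low dimension. The comparison with
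\eqref{eq:old} is in the worst case, and on special datasets $\epsilon$ can be
much smaller than \eqref{eq:eps}. The construction uses the minimax theorem, and
we prove no bound on its running time, whereas Nandan et al.\ give a fast
selection algorithm. Theorem \ref{thm:lower} concerns the uniform error, and we
do not claim that the bounds on the minimizers in Corollaries \ref{cor:main} and
\ref{cor:smooth} are optimal. A fast construction, the removal of the
logarithms, and the exact rate for the minimizer remain open.

\end{document}
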